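# Schedule Based Forgetting in No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with recency bias acts on a weighted sum of past rewards, where the weight of a reward depends on its age. Geometric weights are known to permit low regret, and a sliding window is known to fail. In this paper, we determine which weights permit low regret, using the $\lambda$-schedules of temporal difference learning. Vanishing regret is attainable, by any decision rule, if and only if the weighted sum is asymptotically generated by a mixture of $n$-step bootstrapped updates with vanishing step-size. For a forgetting curve of fixed shape, this becomes an explicit test on its Laplace transform. Power laws pass the test, while Gaussian and compactly supported curves fail it. We also prove that a weighted sum needs a recall of $\Theta(\delta^{-2}\log d\,\log(1/\delta))$ rounds to reach per-round regret $\delta$ with $d$ actions. This is a factor $\log(1/\delta)$ more than an unrestricted bounded-recall learner needs.

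## 1 Introduction

In online learning, a player repeatedly chooses among $d$ actions and is compared with the best fixed action in hindsight. Hedge (Freund and Schapire, 1997) and smooth fictitious play (Fudenberg and Levine, 1995) have vanishing per-round regret, and they use only the sum of the past rewards.

Many learners give less weight to older rewards. The environment may drift, or old data may have to be deleted. Human memory is often modelled by a power law (Wixted and Ebbesen, 1991). We ask which ways of forgetting are compatible with low regret.

Two cases are well understood. Slow geometric forgetting preserves approximate consistency (Fudenberg and Levine, 2014). Best responding to the last $M$ rounds incurs constant per-round regret, however large $M$ is (Zapechelnyuk, 2008; Schneider and Vodrahalli, 2024). To our knowledge, no criterion was available for other weights.

### 1.1 Motivation and Contributions

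The same two cases occur in temporal difference learning, as TD($\lambda$) and $n$-step TD. Deb, Gandhi and Bhatnagar (2021) unified them by letting $\lambda$ depend on the lag. Their trace weights are products $\lambda_1\cdots\lambda_k$, and choosing them amounts to choosing a mixture of $n$-step bootstrapped returns. We use such a trace as the memory of an online learner. Its regret turns out to depend on whether the trace itself can be computed by a mixture of $n$-step bootstrapped updates. We prove the following.

1. Every nondecreasing schedule with a long effective memory has low regret (Theorem 4.3). This covers power laws, including non-summable ones.
2. For arbitrary nonnegative summable weights, we give a necessary and sufficient condition for vanishing regret (Theorem 4.5). Necessity holds for every decision rule, even a time-dependent one.
3. A forgetting curve with Laplace transform $L$ permits vanishing regret if and only if $1/L-1$ is a Bernstein function (Theorem 4.6).
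4. We find the recall needed by the best finitely supported weights, up to absolute constants (Theorem 4.9).

## 2 Hedge($\lambda$)-schedule

Let $d\ge2$ and let $\Delta_d$ be the probability simplex. In round $t\geq 1$, the learner plays $x_t\in\Delta_d$ and then observes an arbitrary reward vector $r_t\in[0,1]^d$. Its regret is
$$\mathrm{Reg}_T=\max_i\sum_{t=1}^T\big(r_t(i)-\langle x_t,r_t\rangle\big).$$

A *$\lambda$-schedule* is a sequence $\lambda_j\in[0,1]$, $j\ge1$. Put $u_0=1$, $u_k=\lambda_1\cdots\lambda_k$ and $U_T=\sum_{k<T}u_k$. For $\eta>0$, let
$$\Phi(v)=\frac1\eta\log\Big(\frac1d\sum_ie^{\eta v_i}\Big),\qquad \sigma=\nabla\Phi .$$

> **Algorithm 1: Hedge($\lambda$)-schedule**
>
> **Input:** schedule $\{\lambda_j\}$ and learning rate $\eta$.
>
> For $t=1,2,\dots$, play $x_t=\sigma\big(\sum_{k=1}^{t-1}u_{k-1}r_{t-k}\big)$ and observe $r_t$.

The familiar algorithms are special cases. **(1)** The schedule $\lambda_j\equiv1$ gives Hedge. **(2)** A constant $\lambda<1$ gives geometric forgetting. **(3)** Taking $\lambda_j=1$ for $j<M$ and $\lambda_M=0$ gives the sliding window.

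We record the standard properties of $\Phi$. It is convex with $\Phi(0)=0$, so
$$\langle\sigma(v),v\rangle\ge\Phi(v)\ge\max_iv_i-\frac{\log d}{\eta}.\tag{1}$$
Its Hessian is $\eta$ times the covariance form of $\sigma(v)$. Writing $\operatorname{osc}(w)=\max_iw_i-\min_iw_i$, we therefore have
$$\Phi(v+w)\le\Phi(v)+\langle\sigma(v),w\rangle+\tfrac\eta8\operatorname{osc}(w)^2,\tag{2}$$
$$|\langle\sigma(v+w)-\sigma(v),w'\rangle|\le\tfrac\eta4\operatorname{osc}(w)\operatorname{osc}(w').\tag{3}$$

### 2.1 Nondecreasing schedules

A scheduled trace has no one-step recursion in general. For a nondecreasing schedule, however, it has a multi-step recursion with nonnegative weights.

**Lemma 2.1** (Kaluza, 1928). *Let $0<\lambda_1\le\lambda_2\le\cdots\le1$. Define $a_1,a_2,\dots$ by $u_n=\sum_{k=1}^na_ku_{n-k}$ for $n\ge1$. Then $a_n\ge0$ and $\sum_na_n\le1$.*

*Proof.* We have $a_1=\lambda_1$. Expanding $u_{n+1}-\lambda_{n+1}u_n=0$ gives
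$$a_{n+1}=\sum_{k=1}^na_ku_{n-k}(\lambda_{n+1}-\lambda_{n+1-k}),$$
which is nonnegative by induction. Since $u$ is positive and nonincreasing, $u_n\ge u_n\sum_{k\le n}a_k$ gives the second claim. ∎

## 3 General kernels and $n$-step bootstrapping

We now allow arbitrary weights and arbitrary decision rules. A *kernel* is a probability distribution $h$ on $\{1,2,\dots\}$, with tail $\tau_t=\sum_{k>t}h_k$. A schedule with $U_\infty<\infty$ gives the kernel $h_k=u_{k-1}/U_\infty$.

An *$h$-learner* plays
$$x_t=F_t(z_t),\qquad z_t=\sum_{k=1}^{t-1}h_kr_{t-k},$$
where the Borel maps $F_t:[0,1]^d\to\Delta_d$ may depend on $t$ and on the horizon. The best long-run regret that $h$ permits is
$$\rho_d(h)=\limsup_{T\to\infty}\ \inf_{F_1,\dots,F_T}\ \sup_{r_1,\dots,r_T}\frac{\mathrm{Reg}_T}{T}.$$

Geometric forgetting is the update $z_t=\varepsilon r_{t-1}+(1-\varepsilon)z_{t-1}$. Its $n$-step version bootstraps from $z_{t-n}$ instead. Giving weight $a_n$ to the $n$-step version yields
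$$z_t=\sum_na_n\big[\varepsilon r_{t-n}+(1-\varepsilon)z_{t-n}\big].\tag{4}$$
Let $a$ be a probability distribution on $\mathbb Z$ and let $\varepsilon\in(0,1]$. For bounded two-sided $r$, equation (4) is solved by $z=g_{\varepsilon,a}*r$, where
$$g_{\varepsilon,a}=\sum_{m\ge1}\varepsilon(1-\varepsilon)^{m-1}a^{*m}.$$

For $b\in\ell^1(\mathbb Z)$, write $\hat b(\omega)=\sum_nb_ne^{in\omega}$ and $\|b\|_*=\sup_\omega|\hat b(\omega)|$. We define the *bootstrapping defect* of $h$ as
$$D(h)=\inf_{\varepsilon,a}\big\{\varepsilon+\|h-g_{\varepsilon,a}\|_*\big\}.$$
The distribution $a$ may charge nonpositive lags. It is used only for comparison, and the learner never sees future rewards.

## 4 Regret Analysis

Our lower bounds test the learner on strictly stationary processes indexed by $\mathbb Z$. The expectation of such a process means its expectation at time $0$. We write $y^\pm=\max(\pm y,0)$.

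**Lemma 4.1.** *If $\delta>\rho_d(h)$, there is a Borel map $F:[0,1]^d\to\Delta_d$ such that*
$$\mathbb E\big[r_0(i)-\langle F((h*r)_0),r_0\rangle\big]\le\delta\tag{5}$$
*for every action $i$ and every stationary process $r$ with values in $[0,1]^d$.*

*Proof.* See Appendix A1. ∎

Applying (5) to constant processes shows that $F$ must nearly best respond to the trace:
$$\langle F(v),v\rangle\ge\max_iv_i-\delta\qquad\text{for all }v\in[0,1]^d.\tag{6}$$
For $y\in[-1,1]$, let $q(y)$ be the first coordinate of $F(\frac{1+y}2,\frac{1-y}2,\dots,\frac{1-y}2)$. By (5) with $i=2$ and by (6), every stationary real process $f$ with $|f|\le1$ and every $y\in[-1,1]$ satisfy
$$\mathbb E[q(h*f)\,f]\ge-\delta,\qquad q(y)\,y\ge y^+-\delta.\tag{7}$$

The next inequality no longer involves the learner.

**Proposition 4.2.** *For every bounded stationary real process $f$ and every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)\,\mathbb E(h*f)^-\le\mathbb E\big(\varepsilon f+(1-\varepsilon)h*f\big)^-+\rho_d(h)\|f\|_\infty .$$

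*Proof.* By scaling, assume $|f|\le1$, and put $y=h*f$. Since $0\le q\le1$, (7) gives
$$\mathbb E(\varepsilon f+(1-\varepsilon)y)^+\ge\mathbb E\big[q(y)(\varepsilon f+(1-\varepsilon)y)\big]\ge(1-\varepsilon)\mathbb Ey^+-\delta .$$
Replace $f$ by $-f$ and let $\delta\downarrow\rho_d(h)$. ∎

### 4.1 Regret of nondecreasing schedules

**Theorem 4.3.** *Let $0<\lambda_1\le\lambda_2\le\cdots\le1$. With $\eta=\sqrt{8\log d/(3U_T)}$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le T\sqrt{6\log d/U_T}.$$
*If $U_\infty<\infty$, the associated kernel satisfies*
$$\frac1{80\sqrt{U_\infty}}\le\rho_d(h)\le\sqrt{\frac{6\log d}{U_\infty}}.$$

*Proof.* Put $\xi_t(i)=r_t(i)-\langle x_t,r_t\rangle$ and $W_t=\sum_{k=0}^{t-1}u_k\xi_{t-k}$. With the weights of Lemma 2.1,
$$Z_t:=W_t-\xi_t=\sum_{n=1}^{t-1}a_nW_{t-n}.\tag{8}$$
Adding a constant to all coordinates does not change $\sigma$, so $x_t=\sigma(W_{t-1})$. Moreover,
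$$\operatorname{osc}(W_{t-1}-Z_t)\le\sum_{k\ge1}(u_{k-1}-u_k)\le1 .$$
Since $\langle x_t,\xi_t\rangle=0$, inequality (3) gives $\langle\sigma(Z_t),\xi_t\rangle\le\eta/4$. By (2), convexity and $\Phi(0)=0$,
$$\Phi(W_t)\le\frac{3\eta}8+\sum_{n=1}^{t-1}a_n\Phi(W_{t-n}).$$
We also have $U_t=1+\sum_{n=1}^{t-1}a_nU_{t-n}$, so induction gives $\Phi(W_t)\le3\eta U_t/8$. By (1), for all $t\le T$ and all $i$,
$$W_t(i)\le B:=\sqrt{\tfrac32U_T\log d}.$$

Let $c_m=1-\sum_{n\le m}a_n\ge0$. Summing (8) gives $\sum_{t\le T}\xi_t=\sum_{t\le T}c_{T-t}W_t$. The generating functions of $c$ and $u$ have product $1/(1-s)$, so $\sum_{m=0}^nc_mu_{n-m}=1$ for every $n$. Summing this over $n<2T$ shows that $U_T\sum_{m<T}c_m\le2T$. Hence $\mathrm{Reg}_T\le2TB/U_T$, which gives both upper bounds.

The lower bound is proved in Appendix A2. ∎

For example, $\lambda_j=(j/(j+1))^\alpha$ gives $u_k=(k+1)^{-\alpha}$. For $0\le\alpha<1$, the regret is at most $T^{(1+\alpha)/2}\sqrt{6\log d}$. Hyperbolic forgetting, $\alpha=1$, still has regret $o(T)$.

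### 4.2 Regret of general kernels and forgetting curves

We need the fact that a filter which nearly preserves positivity is close to a probability distribution.

**Lemma 4.4.** *For each $\gamma\in(0,1]$ there is $\kappa(\gamma)>0$ with the following property. Let $b\in\ell^1(\mathbb Z)$ be real, with $\sum_nb_n=1$ and $\|b\|_1\le3$. Suppose that $\mathbb E(b*v)^-<\kappa(\gamma)$ for every stationary process $v$ with values in $[0,1]$. Then $\|b-a\|_*\le\gamma$ for some probability distribution $a$ on $\mathbb Z$.*

*Proof.* See Appendix A3. ∎

The following characterization is our main result.

**Theorem 4.5.** *Fix $d\ge2$. For any sequence of kernels $h^{(n)}$,*
$$\rho_d(h^{(n)})\to0\quad\Longleftrightarrow\quad D(h^{(n)})\to0 .$$
*Moreover, for every kernel $h$, the rules $x_t=\sigma(z_t)$ give $\rho_d(h)\le\big(2\sqrt d\,D(h)\log d\big)^{1/2}$.*

Thus, if any decision rule achieves vanishing regret with the given weights, then the softmax rule does.

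*Proof of the upper bound.* Fix $\varepsilon,a,\eta$ and put $g=g_{\varepsilon,a}$. Extend $r_1,\dots,r_T$ periodically to $\mathbb Z$, and let $\operatorname{av}$ denote the average over one period. Put $y=g*r$ and $w=\varepsilon r+(1-\varepsilon)y$. Then $y=a*w$ by (4). Jensen's inequality, shift invariance and (2) give
$$\operatorname{av}\Phi(y)\le\operatorname{av}\Phi(w)\le\operatorname{av}\Phi(y)+\varepsilon\operatorname{av}\langle\sigma(y),r-y\rangle+\frac{\eta\varepsilon^2}2 .$$
Using (1) and $\operatorname{av}y=\operatorname{av}r$, we obtain, for every $i$,
$$\operatorname{av}\langle\sigma(y),r\rangle\ge\operatorname{av}r(i)-\frac{\log d}\eta-\frac{\eta\varepsilon}2 .$$

By (3) and Parseval's identity, replacing $y$ by $h*r$ changes the left side by at most
$$\tfrac\eta2\operatorname{av}\|(h-g)*r\|_2\le\tfrac\eta2\sqrt d\,\|h-g\|_* .$$
Replacing $(h*r)_t$ by $z_t$ costs at most a further $\frac\eta{4T}\sum_{t<T}\tau_t$, which tends to $0$. Therefore
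$$\rho_d(h)\le\frac{\log d}\eta+\frac{\eta\sqrt d}2\big(\varepsilon+\|h-g\|_*\big).$$
Optimizing over $\varepsilon$, $a$ and $\eta$ gives the bound.

*Proof of necessity.* Suppose $\rho_d(h^{(n)})\to0$. We suppress the index $n$, and all limits are as $n\to\infty$. Define the residual
$$R(\varepsilon,a)=h-\varepsilon a-(1-\varepsilon)\,a*h .$$
We prove the following statement by induction on $j\ge0$.

> $(\star)$ For $\varepsilon=(2/3)^j$, there are probability distributions $a=a^{(n)}$ on $\mathbb Z$ with $\|R(\varepsilon,a)\|_*\to0$.

For $j=0$, take $a=h$. Now assume $(\star)$ for $\varepsilon$, and put
$$\varepsilon'=\tfrac23\varepsilon,\qquad b=\tfrac32\sum_{m\ge0}\big(-\tfrac12\big)^ma^{*(m+1)},\qquad R'=R(\varepsilon',b).$$
Then $\sum_kb_k=1$, $\|b\|_1\le3$ and $\hat b=3\hat a/(2+\hat a)$. Substitution gives
$$\widehat{R'}=\frac{2\,\widehat{R(\varepsilon,a)}}{2+\hat a},$$
so $\|R'\|_*\to0$. The weights $b$ may be negative, and it remains to correct them.

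Let $v$ be stationary with values in $[0,1]$, and set $f=(v-(1-\varepsilon')b*v)/\varepsilon'$. Then $|f|\le4/\varepsilon'$, and
$$h*f=b*v+\frac{R'*v}{\varepsilon'},\qquad\varepsilon'f+(1-\varepsilon')h*f=v+\frac{1-\varepsilon'}{\varepsilon'}R'*v .$$
The spectral representation of $v$ gives $\mathbb E|R'*v|\le\|R'\|_*(\mathbb Ev^2)^{1/2}\le\|R'\|_*$. Since $v\ge0$ and $1-\varepsilon'\ge1/3$, Proposition 4.2 yields
$$\mathbb E(b*v)^-\le\frac{2\|R'\|_*+12\rho_d(h)}{\varepsilon'} .$$
The right side tends to $0$ and does not depend on $v$. By Lemma 4.4, there are probability distributions $a'$ with $\|a'-b\|_*\to0$. Then
$$\|R(\varepsilon',a')\|_*\le\|R'\|_*+\|a'-b\|_*\to0,$$
which completes the induction.

Finally,
$$\hat h-\hat g_{\varepsilon,a}=\frac{\widehat{R(\varepsilon,a)}}{1-(1-\varepsilon)\hat a},$$
so $D(h)\le\varepsilon+\|R(\varepsilon,a)\|_*/\varepsilon$. By $(\star)$, $\limsup D(h)\le(2/3)^j$ for every $j$. ∎

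The condition becomes explicit when one forgetting curve is stretched over longer and longer time scales. Recall that a smooth $\psi:(0,\infty)\to[0,\infty)$ is a *Bernstein function* if $(-1)^{k-1}\psi^{(k)}\ge0$ for all $k\ge1$.

**Theorem 4.6.** *Fix $d\geq 2$. Let $X>0$ have density $p$, let $h^M$ be the law of $\lceil MX\rceil$, and put*
$$\psi(s)=\frac1{\mathbb Ee^{-sX}}-1 .$$
*If $\psi$ is a Bernstein function, then $\rho_d(h^M)\to0$ as $M\to\infty$. Otherwise $\liminf_M\rho_d(h^M)>0$. The second case occurs whenever $\mathbb Ee^{sX}<\infty$ for all $s>0$.*

*Proof.* See Appendix A4. ∎

| Forgetting curve $p(x)$, up to a constant | Vanishing regret |
|---|---|
| $(1+x)^{-\alpha}$ with $\alpha>1$, or a mixture of exponentials | yes |
| $\exp(-x^\beta)$, $\beta>0$ | if and only if $\beta\le1$ |
| $x^{k-1}e^{-x}$, $k>0$ | if and only if $k\le1$ |
| any curve with bounded support | no |

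In the third row, $\psi(s)=(1+s)^k-1$. The other positive cases are log-convex densities. Their cell masses are log-convex by Cauchy–Schwarz, so Theorem 4.3 applies with $1/U_\infty=h^M_1\to0$. The other negative cases have all exponential moments.

### 4.3 Regret of bounded-recall schedules

Theorem 4.6 rules out every fixed shape with bounded support. A shape that changes with the length of the window can still succeed. In this subsection, $h$ is supported on $\{1,\dots,M\}$ and $m=\min\{t:\tau_t\le1/2\}$ is its median. The next two lemmas are proved in Appendix A5.

**Lemma 4.7.** *There is an absolute constant $c_0>0$ such that $\rho_d(h)\ge c_0\min\{1,\sqrt{\log d/m}\}$.*

**Lemma 4.8.** *If $m\ge2$ and $K=\lceil M/\lfloor m/2\rfloor\rceil$, then $\rho_d(h)\ge16^{-K}/24$.*

**Theorem 4.9.** *Let $M_d(\delta)$ be the least $M$ for which some kernel on $\{1,\dots,M\}$ has $\rho_d(h)\le\delta$. There are absolute constants $c,C,\delta_0>0$ such that, for all $d\ge2$ and $0<\delta\le\delta_0$,*
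$$c\,\frac{\log d\,\log(1/\delta)}{\delta^2}\le M_d(\delta)\le C\,\frac{\log d\,\log(1/\delta)}{\delta^2}.$$

*Proof.* Suppose $\rho_d(h)\le\delta\le\delta_0$, with $\delta_0$ small. Lemma 4.7 gives $m\ge c_0^2\delta^{-2}\log d\ge2$. Lemma 4.8 gives $K\ge\log_{16}(1/(24\delta))$. Since $M>(K-1)\lfloor m/2\rfloor$, the lower bound follows.

For the upper bound, take $\lambda_j=\lambda$ for $j<M$ and $\lambda_M=0$. With $r_t=0$ for $t\le0$,
$$\sum_{k=1}^M\lambda^{k-1}r_{t-k}=\sum_{k\ge1}\lambda^{k-1}r'_{t-k},\qquad r'_t=r_t-\lambda^Mr_{t-M}.$$
So, after doubling $\eta$, the algorithm coincides with the constant schedule run on the rewards $(1+r'_t(i))/2\in[0,1]$. The per-round regrets on $r$ and $r'$ differ by at most $\lambda^M$. Theorem 4.3 therefore gives
$$\rho_d(h)\le2\sqrt{6(1-\lambda)\log d}+\lambda^M .$$
Choose $1-\lambda=\delta^2/(96\log d)$ and $M=\lceil\log(2/\delta)/(1-\lambda)\rceil$. ∎

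For fixed $d$, the best regret of a weighted sum with recall $M$ is thus $\Theta(\sqrt{\log M/M})$.

## 5 Related Work and Conclusion

The closest work is that of Schneider and Vodrahalli (2024), which builds on Zapechelnyuk (2008). They prove constant regret for mean-based learners on a flat window. They also show that unrestricted learners with recall $M$ have optimal per-round regret $\Theta(\sqrt{\log d/M})$, attained by averaging the *plays* of Hedge over all window lengths. Theorem 4.5 extends their negative result to a characterization of all kernels (see Remark 1 in Appendix A6). Theorem 4.9 shows that no single weighted sum attains their optimal rate. Averaging the *scores* over all window lengths, which is the EqualWeights$(1,M)$ schedule of Deb et al. (2021), gives a linear ramp. Its regret stays bounded away from zero by Lemma 4.8.

Fudenberg and Levine (2014) study consistency under geometric weights. Cesa-Bianchi and Lugosi (2006, Section 2.11) allow general discount sequences in the definition of regret, whereas our weights constrain the learner's memory. Abdelraouf and Shamma (2026) also view a learner as a linear filter followed by a softmax, and compare the rewards of such learners in the frequency domain.

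Several ingredients of our proofs are classical.

- The Jensen step in Theorem 4.5 is the positivity inequality behind the multipliers of Zames and Falb (1968).
- Proposition 4.2 is an approximate form of dispersivity (Phillips, 1962). The induction $(\star)$ imitates the continuation of positive resolvents in semigroup and potential theory (Hunt, 1957).
- The laws that pass the test of Theorem 4.6 are geometrically infinitely divisible (Klebanov et al., 1984). They are closely related to completely positive kernels (Clément and Nohel, 1981).
- Lemma 4.4 uses Maurey's sampling argument. Lemma 4.8 is modelled on the "new worse than used" property of geometric sums (Brown, 1990).

Two quantitative questions remain. Our proof of necessity gives only a very weak bound on $D(h)$ in terms of $\rho_d(h)$. Also, the two bounds in Theorem 4.3 differ by a factor of order $\sqrt{\log d}$. Learners that keep several traces, and learners with bandit feedback, are further directions.

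# Appendix

## A1 Proof of Lemma 4.1

The maps $F_t$ need not be continuous, so we smooth them to remove the effect of the initially empty memory. Choose $\theta\in(0,1)$ with $\rho_d(h)+4\theta\le\delta$. For every large $T$, there are maps $F_t$ whose worst-case regret is at most $(\rho_d(h)+\theta)T$. Let $V$ be uniform on $[0,1]^d$, and define
$$F(v)=\frac1T\sum_{t=1}^T\mathbb E\,F_t\big((1-\theta)v+\theta V\big).$$

Given a stationary $r$ independent of $V$, run the learner on $r'_t=(1-\theta)r_t+\theta V$, $t\ge1$. Its trace is
$$z'_t=(1-\theta)\Big((h*r)_t-\sum_{k\ge t}h_kr_{t-k}\Big)+\theta(1-\tau_{t-1})V .$$
Conditionally on $r$, both $z'_t$ and $(1-\theta)(h*r)_t+\theta V$ are uniform on cubes. The second cube has side $\theta$. The two side lengths, and the coordinates of the two lower corners, differ by at most $\tau_{t-1}$. Hence the total variation distance between the two laws is at most some $\kappa_t\to0$ that depends only on $t,h,d,\theta$.

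Evaluating the learner's plays on $r$ instead of $r'$ changes the regret by at most $2\theta$ per round. By stationarity, the left side of (5) is therefore at most
$$\rho_d(h)+3\theta+\frac1T\sum_{t\le T}\kappa_t .$$
This is at most $\delta$ once $T$ is large, uniformly in $r$. ∎

## A2 Lower bound in Theorem 4.3

The differences $h_k-h_{k+1}=h_k(1-\lambda_k)$ are nonincreasing and sum to $h_1$. Hence
$$\beta:=h_1-h_2+h_3-\cdots\in[h_1/2,\,1].$$
Let $\delta>\rho_d(h)$. Since $h_1=1/U_\infty$, it suffices to show that $\delta\ge\sqrt{h_1}/80$. We may assume $\delta\le1/80$.

For $|\mu|\le1/2$, take $f_t=\mu+s(-1)^t/2$ with a uniform random sign $s$. Then $(h*f)_0=\mu-s\beta/2$. The first inequality in (7) gives
$$q(\mu+\beta/2)-q(\mu-\beta/2)\le4(\delta+|\mu|).$$

Let $n=\lceil8\delta/\beta\rceil$, and divide $[-n\beta/2,n\beta/2]\subseteq[-1,1]$ into $n$ intervals of length $\beta$. Their midpoints satisfy $|\mu|\le4\delta$. Since $n\beta/2\ge4\delta$, the second inequality in (7) gives $q(n\beta/2)\ge3/4$ and $q(-n\beta/2)\le1/4$. Summing the increments,
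$$\frac12\le20\delta n\le\frac{160\delta^2}\beta+\frac14 .$$
Thus $\delta^2\ge h_1/1280$. ∎

## A3 Proof of Lemma 4.4

Suppose no such $a$ exists. Then $\hat b$ is at uniform distance at least $\gamma$ from the convex set of all transforms $\hat a$. By the Hahn–Banach theorem, some real-linear functional $\Lambda$ of norm one satisfies $\Lambda(\hat b)\le\Lambda(\hat a)-\gamma$ for every $a$. By the Riesz representation theorem and polar decomposition,
$$\Lambda(\chi)=\mathbb E\operatorname{Re}\big(e^{i\vartheta}\chi(\omega)\big)$$
for some random pair of angles $(\omega,\vartheta)$.

Put $\varphi(n)=\mathbb E\cos(n\omega+\vartheta)$ and $c=\inf_n\varphi(n)\geq -1$. Taking $a$ to be point masses gives
$$\sum_nb_n(\varphi(n)-c)\le-\gamma .$$

Draw $k=\lceil36/\gamma^2\rceil$ independent copies $(\omega_j,\vartheta_j)$, and write $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$. On the torus $(\mathbb R/2\pi\mathbb Z)^k$, define
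$$G(\zeta)=\Big(\frac1k\sum_{j=1}^k\cos(\zeta_j+\vartheta_j)-c\Big)^+,\qquad B(\zeta)=\sum_nb_nG(\zeta+n\boldsymbol\omega).$$
Since $\varphi(n)-c\ge0$, we have, for every $n$,
$$\mathbb E\big|G(n\boldsymbol\omega)-(\varphi(n)-c)\big|\le k^{-1/2}\le\gamma/6 .$$
As $\|b\|_1\le3$, we can fix a realization of the sample with $B(0)\le-\gamma/2$.

The function $G$ takes values in $[0,2]$ and is $1$-Lipschitz in the maximum norm. So $B$ is $3$-Lipschitz, and $B\le-\gamma/4$ on $\{\|\zeta\|_\infty\le\gamma/12\}$.

Now let $\zeta$ be uniform on the torus, and put $v_t=G(\zeta-t\boldsymbol\omega)/2$. This process is stationary with values in $[0,1]$, and $(b*v)_0=B(\zeta)/2$. Hence
$$\mathbb E(b*v)^-\ge\frac\gamma8\Big(\frac\gamma{12\pi}\Big)^k .$$
Defining $\kappa(\gamma)$ to be the right side proves the lemma. ∎

## A4 Proof of Theorem 4.6

We use two facts from Schilling et al. (2012, Chapters 1 and 3).

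- If $\psi$ is a Bernstein function with $\psi(0+)=0$ and $\varepsilon>0$, then $1/(1+\varepsilon\psi)$ is the Laplace transform of a probability law on $[0,\infty)$.
- A finite pointwise limit of Bernstein functions is a Bernstein function.

Call $X$ an *$\varepsilon$-geometric sum of $Y$* if it has the law of $Y_1+\dots+Y_N$. Here the $Y_i$ are independent copies of $Y$, and $N$ is independent of them with $P(N=n)=\varepsilon(1-\varepsilon)^{n-1}$. In that case $\varepsilon\operatorname{Law}(Y)\le\operatorname{Law}(X)$, so $Y$ is positive and has a density. For $Y\ge0$, the relation is equivalent to
$$\mathbb Ee^{-sY}=\frac1{1+\varepsilon\psi(s)}.\tag{9}$$
We write $\chi_Y$ for the characteristic function of $Y$.

**Discretization.** If $Y$ has a density, then
$$\sup_{|\omega|\le\pi}\big|\mathbb Ee^{i\omega\lceil MY\rceil}-\chi_Y(M\omega)\big|\to0 .\tag{10}$$
To see this, replace the density by its averages over the cells $((k-1)/M,k/M]$. This changes it by $o(1)$ in $L^1$. So, uniformly in $\omega$,
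$$\chi_Y(M\omega)=S(\omega)\,\mathbb Ee^{i\omega\lceil MY\rceil}+o(1),\qquad S(\omega)=\int_0^1e^{-i\omega x}dx .$$
On $[-\pi,\pi]$ we have $|S|\ge2/\pi$. The difference in (10) is therefore $\chi_Y(M\omega)(1/S(\omega)-1)+o(1)$. The second factor is $O(|\omega|)$. The first tends to $0$ uniformly on $|\omega|\ge M^{-1/2}$, by the Riemann–Lebesgue lemma. This proves (10).

**Sufficiency.** Let $\psi$ be a Bernstein function and fix $\varepsilon\in(0,1)$. Then (9) defines a law for $Y$, and $X$ is an $\varepsilon$-geometric sum of $Y$. Let $a^M$ be the law of $\lceil MY\rceil$. The map $w\mapsto\varepsilon w/(1-(1-\varepsilon)w)$ is Lipschitz on the closed unit disc. It sends $\chi_Y$ to $\chi_X$ and $\hat a^M$ to $\hat g_{\varepsilon,a^M}$. Applying (10) to $X$ and $Y$ gives $\|h^M-g_{\varepsilon,a^M}\|_*\to0$. Since $\varepsilon$ is arbitrary, $D(h^M)\to0$, and Theorem 4.5 applies.

In this case $\mathbb Ee^{sX}=\infty$ as soon as $(1-\varepsilon)\mathbb Ee^{sY}\ge1$, which holds for large $s$. So $\psi$ cannot be a Bernstein function when all exponential moments of $X$ are finite.

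**Necessity.** Suppose $\rho_d(h^M)\to0$ along a subsequence. Fix $\varepsilon=(2/3)^j$ and take $a^M$ from $(\star)$. For every real $\omega$, we have $\hat h^M(\omega/M)\to\chi_X(\omega)$. Hence
$$\hat a^M(\omega/M)\big(\varepsilon+(1-\varepsilon)\chi_X(\omega)\big)\to\chi_X(\omega).$$
The factor in parentheses cannot vanish, since that would force $\chi_X(\omega)=0$ and then $\varepsilon=0$. So $\hat a^M(\omega/M)$ converges to the continuous function $\chi_X/(\varepsilon+(1-\varepsilon)\chi_X)$.

By Lévy's continuity theorem, this limit is the characteristic function of some $Y$. Thus $X$ is an $\varepsilon$-geometric sum of $Y$. By (9),
$$\frac{\psi(s)}{1+\varepsilon\psi(s)}=\frac{1-\mathbb Ee^{-sY}}\varepsilon ,$$
and the right side is a Bernstein function. Letting $j\to\infty$ shows that $\psi$ is one too. ∎

## A5 Bounded Recall

### A5.1 Proof of Lemma 4.7

Fix $\delta>\rho_d(h)$ and take $F$ from Lemma 4.1. Let $s_t(i)$, $t\in\mathbb Z$, $2\le i\le d$, be independent uniform signs. Put
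$$N_i=\frac12\sum_kh_ks_{-k}(i),\qquad N=\max_{i\ge2}N_i^+,\qquad\nu=\mathbb EN\in(0,1/2].$$
Use the rewards $r_t(1)=(1+\nu)/2$ and $r_t(i)=(1+s_t(i))/2$ for $i\ge2$. Let $z=(h*r)_0$ and $Q=1-F(z)_1$.

Since $r_0$ is independent of $z$, inequality (5) with $i=1$ gives $\mathbb EQ\le2\delta/\nu$. By (6),
$$\tfrac12+N-\delta\le\langle F(z),z\rangle\le\tfrac12+\tfrac\nu2+QN .$$
The Khinchin–Kahane inequality states that $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ for every Rademacher sum $S$ in a normed space (Latała and Oleszkiewicz, 1994). By symmetry, $\mathbb E\max_i|N_i|\le2\nu$, so $\mathbb EN^2\le8\nu^2$. Taking expectations above and using Cauchy–Schwarz with $Q^2\le Q$,
$$\nu/2-\delta\le\mathbb E[QN]\le4\sqrt{\delta\nu}.$$
This forces $\delta\ge\nu/100$.

It remains to bound $\nu$. Let $S_i=\sum_{k=1}^ms_{-k}(i)$. Conditioning on all the $S_i$ and applying Jensen's inequality gives
$$\nu\ge\frac{1-\tau_m}{2m}\,\mathbb E\max_iS_i^+\ge\frac1{4m}\mathbb E\max_iS_i^+ .$$
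By the Paley–Zygmund inequality and symmetry, a sum of $n$ signs is at least $\sqrt n/2$ with probability at least $3/32>1/11$. Let $j=\min\{m,\lceil\log_{11}d\rceil\}$, and split $S_i$ into $j$ blocks, each of length at least $m/(2j)$. Then
$$P\big(S_i\ge\sqrt{mj/8}\big)\ge11^{-j}\ge\frac1{22(d-1)} .$$
At least one of these $d-1$ independent events occurs with probability at least $1-e^{-1/22}$. Hence $\nu$ is at least an absolute constant times $\sqrt{j/m}$. ∎

### A5.2 Proof of Lemma 4.8

Write $\rho=\rho_d(h)$. We first show that, for stationary $f$ with $|f|\le1$ and $y=h*f$,
$$2f+y^+\ge0\quad\Longrightarrow\quad\mathbb Ey^-\le9\rho .\tag{11}$$
Put $f'=f+y^-/2$. Then $|f'|\le3/2$, and
$$2f'+h*f'\ge2f+y^-+y=2f+y^+\ge0 .$$
Proposition 4.2 with $\varepsilon=2/3$ gives $\mathbb E(h*f')^-\le9\rho/2$. On the other hand, $(h*f')^-\ge y^--\frac12h*(y^-)$, and the right side has expectation $\frac12\mathbb Ey^-$. This proves (11).

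Let $\ell=\lfloor m/2\rfloor$, fix an integer $0\le s<M$, and put $\alpha=\tau_s/3$. Consider the sequence of period $3M$ given by
$$f_t=\begin{cases}1,&-M\le t<0,\\-\alpha,&0\le t<s,\\0,&s\le t<2M.\end{cases}$$
For $0\le t<s$, we have $y_t\ge\tau_s-\alpha=2\alpha$. At the other times in the period, $f_t\ge0$. Thus a uniformly random shift of $f$ satisfies the hypothesis of (11).

For $s+\ell\le t<s+2\ell$, we have $t<2M$ and $t-s<m$. So $\tau_{t-s}>1/2$, and
$$y_t=(1+\alpha)\tau_t-\alpha\tau_{t-s}\le\tfrac43\tau_{s+\ell}-\tfrac16\tau_s .$$
These times form a fraction $\ell/(3M)\ge1/(3K)$ of the period. By (11),
$$\tau_s\le8\tau_{s+\ell}+162K\rho .$$
Apply this with $s=0,\ell,\dots,(K-1)\ell$. Since $\tau_0=1$ and $\tau_{K\ell}=0$,
$$1\le162K\rho\cdot\frac{8^K}7\le24\cdot16^K\rho .\qquad∎$$

## A6 Remarks on the proof techniques

**Remark 1.** The necessity parts of Theorems 4.5 and 4.6, and Lemma 4.8, use the learner only through Proposition 4.2. They therefore also apply to learners with arbitrary additional memory that nearly best respond to the trace. Indeed, suppose a learner has long-run per-round regret at most $\delta$ and always satisfies $\langle x_t,z_t\rangle\ge\max_iz_t(i)-\delta$. On the rewards used for (7), we then have
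$$\frac1T\sum_{t\le T}x_t(1)f_t\ge-\delta-o(1),\qquad x_t(1)\,(h*f)_t\ge(h*f)_t^+-\delta-2\tau_{t-1}.$$
Averaging over $t$ gives Proposition 4.2 with $\delta$ in place of $\rho_d(h)$. For the flat kernel, these are the mean-based learners of Schneider and Vodrahalli (2024).

**Remark 2.** All lower bounds use reward sequences that are chosen before play begins. Apart from the factor $\log d$ in Lemma 4.7, they need only two distinct actions.
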